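# The Price of a Shared Bandwidth in Deep Generalized Prediction Set Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued classifier reports several labels when one would be unsafe, and it is judged by how few it needs. The Deep Generalized Prediction Set (DeepGPS) classifier of Wang & Qiao (2024) builds all its acceptance regions from a Gaussian kernel layer with one bandwidth, and its authors suggest class-specific bandwidths as an improvement. We determine how large this improvement can be at the population level, when the output weights are bounded and the backbone is unrestricted.

For every fixed bound $\Lambda\ge1$ on the norm of each class's output weights, we construct $K$-class tasks on the real line where class-specific bandwidths give prediction sets of bounded expected size. On these tasks, every shared-bandwidth classifier meeting the DeepGPS accuracy constraint, with tolerance at most $1/4$, has expected size $K^{\Omega(1/\Lambda^2)}$.

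We also prove a matching upper bound for all tasks. Take as benchmark the hinge risk of the best class-specific classifier with a fixed per-class norm $B\ge3$. If $\Lambda\gtrsim B\ln B$ bounds the $p$-th power mean of the shared classifier's weight norms, $2\le p\le\infty$, then the worst-case inflation of the set size is $\exp\{\Theta_B(\min(p,\ln K)/\Lambda^2)\}$, up to constant factors. The inflation is therefore bounded under a Frobenius budget. Under a per-class budget, it is bounded exactly when $\Lambda\gtrsim\sqrt{\ln K}$.

## 1 Introduction

A single predicted label can be unreliable where classes overlap, and it is always wrong for an observation from a new class. Set-valued classification addresses both problems by learning one acceptance region per class. An observation receives the labels of all regions containing it, and an empty set marks it as out-of-distribution (OOD). The aim is to keep these sets small while covering each class with a prescribed probability.

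DeepGPS (Wang & Qiao, 2024) learns the regions jointly. A backbone embeds the input, a layer of Random Fourier Features approximates a Gaussian kernel on the embedding, and each class has its own linear output, or head. All heads use the same bandwidth. In their conclusion, the authors observe that this may enlarge some regions when classes are heterogeneous, and they leave class-specific bandwidths for future work.

It is not obvious that this change can help. The backbone is learned, so it can stretch one part of the input space and shrink another. Moreover, heads of unlimited norm can fit any regions on a finite set with any bandwidth. The question is thus how small the prediction sets can be for a given head norm, which is also a factor in the generalization bounds of DeepGPS.

We answer this question with three contributions. First, we give an example in which no backbone compensates for a shared bandwidth: with bounded per-class norms, the prediction sets are polynomially larger in the number of classes. Second, we convert any class-specific classifier with bounded heads into a shared-bandwidth classifier on a new backbone, with no loss of accuracy and an explicit trade-off between norm and set size. Third, we show that the two results match. For a fixed class-specific norm $B\ge3$, they determine the exponent of the worst-case inflation up to constants. Under per-class budgets, they also determine its dependence on $B$ up to a factor $\ln^2B$.

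## 2 Related Work

### 2.1 Set-valued Classification

Lei (2014) and Sadinle et al. (2019) minimize the expected set size under class-specific accuracy constraints. Guan & Tibshirani (2022) and Wang & Qiao (2023) measure the size under a target distribution that may contain OOD points. The latter method fits a separate kernel machine for each class, with its own norm penalty. The theory of Wang & Qiao (2024) compares a fitted classifier with the best member of one hypothesis class. We compare the best members of two hypothesis classes, and we use none of their estimation bounds.

### 2.2 Kernel Learning and Margin Complexity

Srebro & Ben-David (2006) and Ying & Campbell (2010) bound the estimation cost of learning a kernel. Our question concerns representation. Concatenating $K$ feature maps reproduces $K$ kernel machines at a cost of $\sqrt K$ in norm. Some cost is unavoidable: concentric Gaussian bumps produce the greater-than sign matrix, and reproducing it with unit margin requires a norm of order $\ln K$ (Forster et al., 2003; see also Srinivasan & Yehudayoff, 2023). The order $\sqrt{\ln K}$ obtained here therefore cannot come from reproducing the decision functions exactly. We know of no earlier bound on the set size lost by sharing a bandwidth.

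Our upper bound selects scales by the mass of balls. This idea comes from local scaling (Zelnik-Manor & Perona, 2004), measured descent (Krauthgamer et al., 2005) and density nets (Chan et al., 2006). A quantity of the form $\min(p,\ln K)$ also governs the moments of distortion in Abraham et al. (2011). Our proofs use the perceptron argument (Novikoff, 1962), and the lower bound adapts the enumeration of update times in Ben-David et al. (2009).

## 3 Methodology

In this section, we define the two hypothesis classes and the quantity that compares them. Throughout, $K\ge3$, $\gamma\in(0,1/4]$ and $p\in[2,\infty]$. We write $\bar p:=\min(p,\ln K)$, and $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** *A task consists of class-conditional distributions $P_1,\dots,P_K$ and a target distribution $Q=\pi_0P_0+\sum_{k=1}^K\pi_kP_k$ on $\mathcal X$. Here $\pi_k>0$ for $k\in[K]$, and $P_0$ is an arbitrary OOD distribution with weight $\pi_0\ge0$.*

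**Objective Function.** Measurable decision functions $f=(f_1,\dots,f_K)$ give the prediction set $\phi_f(x)=\{k:f_k(x)\ge0\}$. Its expected size and its hinge risk, the $\ell_1$-ambiguity of DeepGPS, are
$$\mathcal R(f):=\mathbb E_Q|\phi_f(X)|,\qquad \mathcal R_{\ell_1}(f):=\sum_{k=1}^K\mathbb E_Q[1+f_k(X)]_+ .$$
We write $f+\varepsilon$ for the result of adding $\varepsilon$ to every coordinate. Note that $\mathcal R(f+\tfrac12)\le2\mathcal R_{\ell_1}(f)$.

We call $f$ *feasible* if
$$\mathbb E_{P_k}[1-f_k(X)]_+\le\gamma,\qquad k\in[K].\tag{1}$$
The benchmark in Theorem 3 of Wang & Qiao (2024) uses constraints $\mathbb E_{P_k}[1-\gamma+\nu-f_k]_+\le\nu$ with $0\le\nu\le\gamma$. Each implies (1), which is the case $\nu=\gamma$. By Markov's inequality, (1) gives class-specific accuracy $1-\gamma$, and also
$$P_k(f_k\ge\tfrac12)\ge\tfrac12,\qquad k\in[K].\tag{2}$$

**Class-specific Bandwidths.** Let $G_r(z,z')=\exp\{-\|z-z'\|^2/(2r^2)\}$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_r$. The class $\mathcal F^{\rm cs}(B)$ consists of the classifiers
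$$f_k(x)=g_k(z(x))-\rho_k,\qquad \|g_k\|_{\mathcal H_{r_k}}\le B,\quad\rho_k\ge0.$$
The measurable backbone $z:\mathcal X\to\mathbb R^d$, its dimension $d$, and the bandwidths $r_k>0$ are arbitrary.

**Shared Bandwidth.** The class $\mathcal F_p^{\rm sh}(\Lambda)$ consists of the classifiers
$$f_k(x)=\langle w_k,\Phi(x)\rangle-\rho_k,\qquad \Big(\frac1K\sum_k\|w_k\|^p\Big)^{1/p}\le\Lambda,\quad\rho_k\ge0,$$
where $\Phi$ maps into the unit ball of a Hilbert space. It contains every DeepGPS network whose heads meet this budget, because the Random Fourier Features (Rahimi & Recht, 2007)
$$\widehat\zeta(z;\sigma)=D^{-1/2}\big(\sin(\sigma\xi_i^\top z),\cos(\sigma\xi_i^\top z)\big)_{i\le D},\qquad\xi_i\sim\mathcal N(0,I),$$
have unit norm. These features approximate $G_{1/\sigma}$. Our lower bounds hold for every $\Phi$, while our upper bound is attained with Random Fourier Features.

**Remark 1.** *Feasibility forces $\|w_k\|\ge1-\gamma$, so $\Lambda$ is at least of constant order. The case $p=2$ is the Frobenius constraint of Wang & Qiao (2024), with radius $\Lambda\sqrt K$. The case $p=\infty$ bounds each head. This case matters for class-specific accuracy, since the complexity of the $k$-th decision function depends on the largest norm its head may take.*

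**The Price of Sharing.** For $B,\Lambda\ge1$, define
$$\Gamma_p(K,B,\Lambda):=\sup_{\text{tasks}}\ \frac{\inf\{\mathcal R(\tilde f):\tilde f\in\mathcal F_p^{\rm sh}(\Lambda)\text{ feasible}\}}{\inf\{\mathcal R_{\ell_1}(f):f\in\mathcal F^{\rm cs}(B)\text{ feasible}\}} .$$
Both classes contain the feasible classifier $f\equiv1$, and Assumption 1 makes the denominator positive.

**Insight behind the Conversion.** A backbone can adapt the scale to the observation. It cannot adapt the scale to the class being tested, and one observation may be tested at many scales. We show that classes whose regions have comparable $Q$-mass can share a feature map, however different their bandwidths are. The cost therefore depends on the spread of these masses. No mass exceeds $K$ times the average, so $O(\ln K)$ feature maps suffice, and concatenating them costs $O(\sqrt{\ln K})$ in norm.

## 4 Learning Theory

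In this section, we state the lower bound, the conversion, and the resulting price of sharing. The proofs are in Section 5 and Appendix A.

**Theorem 1.** *Let $\Lambda\ge1$ and $T=\lceil512(6\Lambda)^2\rceil$, and suppose $e^{\bar p/T}\ge4$. There is a $K$-class task on a finite subset of $\mathbb R$ with the following properties.*

*(1) Some $f\in\mathcal F^{\rm cs}(3)$ with the identity backbone has $P_k(f_k\ge1)=1$ for all $k$, $\mathcal R(f)\le T+2$ and $\mathcal R_{\ell_1}(f)\le3T$. With probability at least $1-\delta$, this remains true when the kernels are replaced by Random Fourier Features with $D\ge288\ln(2K^2/\delta)$ frequencies.*

*(2) Every $\tilde f\in\mathcal F_p^{\rm sh}(\Lambda)$ satisfying Eq. (2) has $\mathcal R(\tilde f)\ge cT\,e^{\bar p/T}$.*

For $p=\infty$ and fixed $\Lambda$, the two expected sizes are $O(1)$ and $\Omega(K^{1/T})$. The lower bound only asks that half of each class be accepted with margin $1/2$, so it does not rely on the unbounded growth of the hinge loss.

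The next theorem limits the advantage of class-specific bandwidths on every task.

**Theorem 2.** *Let $B\ge1$, $\varepsilon\in(0,\frac12]$ and $b\ge2$. For every task and every feasible $f\in\mathcal F^{\rm cs}(B)$, there is $\tilde f\in\mathcal F_p^{\rm sh}(\Lambda)$ with*
$$\Lambda\le CB\big(\ln(2B)+\varepsilon^{-2}\big)\sqrt{1+\bar p/\ln b}$$
*such that*

*(1) $\tilde f_k(x)\ge\min\{f_k(x),1\}$ for all $x$ and $k$; and*

*(2) $\mathbb E_Q|\phi_{\tilde f}(X)\setminus\phi_{f+\varepsilon}(X)|\le b\varepsilon\,\mathcal R(f+\varepsilon)$, so that $\mathcal R(\tilde f)\le(1+b\varepsilon)\mathcal R(f+\varepsilon)$.*

*Moreover, there is a measurable backbone $\tilde z:\mathcal X\to\mathbb R^{K+1}$ such that, almost surely for all large $D$, one may take $\Phi=\widehat\zeta(\tilde z(\cdot);1)$.*

By statement (1), $\tilde f$ inherits from $f$ every bound on a nonincreasing loss that vanishes on $[1,\infty)$. This covers the class-specific error, the constraint in Eq. (1), and the weighted loss in Eq. (4) of Wang & Qiao (2024). With $b=2$, statement (2) shows that a norm of order $\sqrt{\bar p}$ already matches the expected size of $f+\varepsilon$ within a factor $1+2\varepsilon$. The bound does not depend on the embedding dimension or on the range of the bandwidths.

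**Theorem 3.** *Let $B\ge3$.*

*(1) If $\Lambda\ge CB\ln B$, then*
$$c\exp\Big(\frac{c\,\bar p}{\Lambda^2}\Big)\le\Gamma_p(K,B,\Lambda)\le4\exp\Big(\frac{CB^2\ln^2B\cdot\bar p}{\Lambda^2}\Big).$$

*(2) If $\Lambda\ge B$ and $K$ is large enough in terms of $B$ and $\Lambda$, then*
$$\Gamma_\infty(K,B,\Lambda)\ge\frac{K^{B^2/(82\Lambda^2)}}{108\,\Lambda}.$$

Fix $B$ and let $\Lambda\ge CB\ln B$. For $p=2$, the price is bounded uniformly in $K$. For $p=\infty$, it is $K^{\Theta_B(1/\Lambda^2)}$ up to constant factors, and it stays bounded if and only if $\Lambda\gtrsim\sqrt{\ln K}$. Statement (2) shows that the factor $B^2$ in the upper exponent is necessary. In particular, no fixed multiple of the per-class norm $B$ removes the polynomial gap.

## 5 Examples

This section constructs the task in Theorem 1 and proves its first statement.

**Tree Task.** Let $b\ge2$ and $T\ge1$ be integers. The inputs are the words $x\in\{0,\dots,b-1\}^T$, and $Q$ is uniform. There is one class for each nonempty word $u$ of length at most $T$, and $P_u$ is uniform on the inputs beginning with $u$. This gives $K_0\le2b^T$ classes. Each input lies in the supports of exactly $T$ classes, one at every scale.

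For Theorem 1, take $b=\lfloor e^{\bar p/T}/2\rfloor$. Then $b\ge2$, $b\ge e^{\bar p/T}/4$ and $K_0\le e^{\bar p}\le K$. To obtain exactly $K$ classes, use $n=\lfloor K/K_0\rfloor$ disjoint copies, indexed by a leading integer $x_0$, and add $K-nK_0$ duplicates of a class of length $T$. Keep $Q$ uniform on all inputs. It is a mixture of all the classes with positive weights, so Assumption 1 holds. The supports of the duplicates have $Q$-masses summing to at most $K_0b^{-T}\le2$.

**Network.** Place the input $(x_0,x)$ at $z=\sum_{j=0}^Tx_j\theta^{-j}\in\mathbb R$, where $\theta\ge4b$. Two inputs that agree in coordinates $0,\dots,j$ are within $2b\theta^{-j-1}$ of each other. Any other two are at least $\theta^{-j}/2$ apart. With $r_j=\theta^{-j-1/2}$, it follows that
$$G_{r_j}(z,z')\longrightarrow\mathbb 1\{z,z'\text{ agree in coordinates }0,\dots,j\}\qquad(\theta\to\infty).\tag{3}$$
Fix $\theta$ so that all errors in (3) are at most $1/12$. For a class $k$ of length $j$, choose a point $z_k$ of its support and set
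$$f_k(z)=3G_{r_j}(z,z_k)-\tfrac32 .$$

**Results.** As long as the kernel errors are at most $1/6$, we have $f_k\in[1,\frac32]$ on the support of $P_k$ and $f_k\le-1$ on the other inputs. Hence $\mathcal R(f)\le T+2$ and $\mathcal R_{\ell_1}(f)\le\frac52(T+2)\le3T$.

For Random Fourier Features, apply the head $3\widehat\zeta(z_k;1/r_j)$ to $\widehat\zeta(z;1/r_j)$. Each kernel value is replaced by an unbiased average of $D$ independent variables in $[-1,1]$. By Hoeffding's inequality, it moves by more than $1/12$ with probability at most $2e^{-D/288}$. A union bound over at most $K^2$ pairs of a class and an input completes the proof of Theorem 1(1).

## 6 Conclusion

The value of class-specific bandwidths depends on how the output layer is budgeted. With a fixed bound on each head, they can shrink prediction sets by a polynomial factor in the number of classes, whatever backbone the shared classifier uses. With a large enough Frobenius budget of order $\sqrt K$, a shared bandwidth achieves a set size within a constant factor of the class-specific hinge benchmark with bounded heads. The reason is that the few classes with unusually large regions can then receive larger heads.

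These are population statements, and their constants are too large to predict behavior on ten-class benchmarks. Theorem 2 uses a backbone that depends on $Q$, and it does not bound the weights needed to implement that backbone. It remains open whether the factor $\ln^2B$ in Theorem 3 is necessary, and what the price is when the class-specific heads are bounded only in Frobenius norm.

## Appendix

## A Proof of Theorems

To finish Theorem 1, we first treat one copy of the tree task. The idea is that small prediction sets would let a random procedure guess a uniform input too well.

**Lemma 1.** *In the tree task, let $f_u=\langle w_u,\Phi\rangle-\rho_u$ satisfy Eq. (2), with $\|\Phi\|\le1$, $\|w_u\|\le\Lambda$ and $\rho_u\ge0$. If $T\ge512\Lambda^2$, then $\mathcal R(f)\ge2^{-26}bT$.*

*Proof.* Each $f_u$ is positive somewhere, so $\rho_u\le\Lambda$. Put $v_u=(w_u,-\rho_u)$ and $\psi(x)=(\Phi(x),1)$. Then $f_u(x)=\langle v_u,\psi(x)\rangle$, $\|v_u\|^2\le2\Lambda^2$ and $\|\psi(x)\|^2\le2$.

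Let $\beta=8^{-8}$. Call level $j$ *good* for $x$ if $f_{x_1\cdots x_j}(x)\ge\frac12$ and at most $\beta b$ of the classes $x_1\cdots x_{j-1}a$, as $a$ ranges over the letters, belong to $\phi_f(x)$. Let $N(x)$ count the good levels.

Consider a *blind* procedure that writes a word one letter at a time and maintains a vector $h$, initially zero. At the current prefix $u$, it forms the list $L=\{a:\langle v_{ua},h\rangle\ge\frac14\}$ and picks one of four moves uniformly:

1. Append a uniform letter.
2. Append a uniform letter $a$, and add $v_{ua}/(8\Lambda^2)$ to $h$.
3. Append a uniform letter. Independently draw $a'$ uniformly from $L$, and subtract $v_{ua'}/(8\Lambda^2)$ from $h$.
4. Append a uniform letter from $L$.

It stops without output if it must draw from an empty list.

Now fix $x$, and consider an *informed* procedure that always appends $x_j$ at level $j$. At a level that is not good, it makes move 1. At a good level, it acts as follows.

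- If $x_j\notin L$, it makes move 2.
- If $x_j\in L$ and $|L|>2\beta b$, it makes move 3, drawing $a'$ uniformly from those letters of $L$ with $f_{ua'}(x)<0$. These form at least half of $L$.
- Otherwise, it makes move 4.

Every informed update adds $v/(8\Lambda^2)$ to $h$ for a vector $v$ with $\|v\|^2\le2\Lambda^2$ and $\langle v,\psi(x)-h\rangle\ge\frac14$. This decreases $\|\psi(x)-h\|^2$ by at least
$$\frac1{16\Lambda^2}-\frac1{32\Lambda^2}=\frac1{32\Lambda^2}.$$
Hence there are at most $64\Lambda^2\le T/8$ updates, and move 4 occurs at least $N(x)-T/8$ times.

Take any transcript of the informed procedure. At each level, the ratio of its blind probability to its informed probability is at least $1/(8b)$. For move 4, the ratio is at least $1/(8\beta b)$. Summing over transcripts, the blind procedure outputs $x$ with probability at least $(8b)^{-T}\beta^{-(N(x)-T/8)}$. Summing over $x$ gives
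$$\mathbb E_Q\,\beta^{-(N(X)-T/8)}\le8^T,$$
and Jensen's inequality yields $\mathbb E_QN(X)\le T/4$.

By Eq. (2), the expected number of levels with $f_{X_1\cdots X_j}(X)\ge\frac12$ is at least $T/2$. On average, at least $T/4$ of these levels are not good. Each such level contributes more than $\beta b$ labels, so $\mathcal R(f)\ge\beta bT/4$. $\square$

**Proof of Theorem 1:** Statement (1) was proved in Section 5. For statement (2), suppose first that $p<\infty$. Since $K\le2nK_0\le2ne^p$ and $p\ge2$, the number of heads with norm above $6\Lambda$ is at most
$$K6^{-p}\le2n(e/6)^p\le n/2 .$$
For $p=\infty$ there are no such heads. Thus Lemma 1 applies, with $6\Lambda$ in place of $\Lambda$, to at least half of the copies. Therefore $\mathcal R(\tilde f)\ge2^{-27}bT\ge2^{-29}Te^{\bar p/T}$. $\square$

To derive Theorem 2, we need two lemmas and a construction for regions of comparable mass. For a finitely supported $a:\mathbb R^d\to\mathbb R$ and a kernel $\kappa$, write
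$$|a|=\sum_z|a(z)|,\qquad\kappa[a]=\sum_{z,z'}a(z)a(z')\kappa(z,z'),\qquad\langle a,g\rangle=\sum_za(z)g(z).$$
The supremum of $\langle a,g\rangle$ over the unit ball of the RKHS of $\kappa$ is $\kappa[a]^{1/2}$.

**Lemma 2.** *Let $n\ge1$ be an integer, let $0<r_-\le r/2$ and $2r\le r_+<\infty$, and put $\kappa=24n\int_{r_-}^{r_+}G_s\,ds/s$. If $\|g\|_{\mathcal H_r}\le B$, then some $\hat g$ of norm at most $B$ in the RKHS of $\kappa$ satisfies $\sup_z|g(z)-\hat g(z)|\le2^{-n/2}B$.*

*Proof.* Fix $a$, let $F(t)=\sum_{z,z'}a(z)a(z')e^{-t\|z-z'\|^2}\ge0$, and set $t=1/(2r^2)$. For $y\ge0$ and $0<h\le t/(2n)$,
$$\Big|\sum_{i=-n}^n(-1)^i\binom{2n}{n+i}e^{-(t+ih)y}\Big|=e^{-(t-nh)y}(1-e^{-hy})^{2n}\le1 .$$
The central binomial coefficient is the largest one and is at least $2^n$. Hence
$$F(t)\le2^{-n}|a|^2+\sum_{0<|i|\le n}F(t+ih).$$
Average over $h\in[t/(4n),t/(2n)]$, and substitute $u=ih$ in the $i$-th term. A given $u$ receives weight $4n/(t|i|)$ only from indices with the sign of $u$ and with $|i|\in[v,2v]$, where $v=2n|u|/t$. The sum of $1/|i|$ over these indices is at most 2. Thus
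$$G_r[a]=F(t)\le2^{-n}|a|^2+12n\int_{t/2}^{3t/2}F(t')\frac{dt'}{t'}\le2^{-n}|a|^2+\kappa[a],$$
where the last step substitutes $t'=1/(2s^2)$. Consequently,
$$\langle a,g\rangle\le B\,\kappa[a]^{1/2}+2^{-n/2}B|a| .$$
On any finite set, the right side is the support function of the sum of two compact convex sets: the restricted RKHS ball of radius $B$, and the cube of radius $2^{-n/2}B$. The restriction of $g$ therefore lies in this sum. The RKHS ball is weakly compact and evaluations are weakly continuous, so one $\hat g$ works on all of $\mathbb R^d$. $\square$

**Lemma 3.** *Let $V$ be a measurable set, let $J:V\to\mathbb Z$ be measurable, and let $\mu>0$. There is a finite measurable partition of $V$ with the following property. Every set $S=\{z\in V:J(z)\le t\}$ is contained in a union $U$ of at most $Q(S)/\mu+2$ cells, with $Q(U\setminus S)\le\mu$.*

*Proof.* Let $H(z)=Q\{y\in V:J(y)\le J(z)\}$, and partition $V$ by the value of $\lceil H/\mu\rceil$. The set $\{H\le u\}$ is a countable nested union of sublevel sets of $J$, each of mass at most $u$, so it has mass at most $u$. Since $H\le Q(S)$ on $S$, the cells numbered $0,\dots,\lceil Q(S)/\mu\rceil$ have the required union. $\square$

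**Proposition 1.** *Let $Q$ be a probability distribution on $\mathbb R^d$, and let $B\ge1$, $\varepsilon\in(0,\frac12]$ and $m>0$. Put $\eta=\varepsilon/6$ and $A=3B/\eta$. There is a map $\Psi$ into the unit ball of a Hilbert space with the following property.*

*Suppose $f=g-\rho$, where $\|g\|_{\mathcal H_r}\le B$, $r\ge1$ and $\rho\ge0$. Let $\mathcal C=\{f\ge-\varepsilon\}$ and $q=Q(\mathcal C)$. Then some measurable $f^\circ=\langle w,\Psi\rangle-3\eta$ satisfies*

*(i) $f^\circ\ge\min(f,1)$ everywhere;*

*(ii) $Q(\{f^\circ>-2\eta\}\setminus\mathcal C)\le\varepsilon q+3A^2m$;*

*(iii) $\|w\|\le C\big(B\ln A+\sqrt{q/(\varepsilon m)}\big)$.*

*Proof.* If $m\ge1$, take $\Psi\equiv1$ and $w=2$. So assume $m<1$. If $\rho>2B$, then $f<-1$ and $w=0$ works for any $\Psi$. So we only need to construct $w$ when $\rho\le2B$. Note that $A\ge36$.

Define the local radius and its level by
$$R(z)=\inf\{s\ge1:Q(\{y:\|y-z\|\le s\})\ge m\},\qquad J(z)=\lfloor\log_AR(z)\rfloor .$$
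The function $R$ is finite and 1-Lipschitz. The closed ball $\mathcal B_z$ with center $z$ and radius $R(z)$ has mass at least $m$. If $R(z)>1$, its interior has mass at most $m$.

Let $j_r=\lfloor\log_Ar\rfloor$. Call a point *dense* if $J\le j_r-2$, *middle* if $|J-j_r|\le1$, and *sparse* if $J\ge j_r+2$. We construct four kernels, none depending on $f$, and a function $h_i$ in the RKHS of each.

*Step 1: middle points.* Let $n=\lceil2\log_2A\rceil$, and define
$$\kappa_1(z,z')=\mathbb 1\{J(z)=J(z')\}\Big(1+24n\int_{A^{J(z)-2}}^{A^{J(z)+3}}G_s(z,z')\frac{ds}s\Big).$$
Its diagonal is $1+120n\ln A\le C\ln^2A$. For each of the at most three middle levels, Lemma 2 gives a function $\hat g$ within $B/A\le\eta$ of $g$. Set $h_1=\hat g-\rho+4\eta$ on that level, and $h_1=0$ at dense and sparse points. Since $|4\eta-\rho|\le2B$, the squared norm of $h_1$ is at most $3(B^2+4B^2)$. At middle points,
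$$f\le h_1-3\eta\le f+2\eta.\tag{4}$$

*Step 2: sparse points.* Define
$$\kappa_2(z,z')=\mathbb 1\{J(z)=J(z')\}\,G_{A^{J(z)-1}}(z,z').$$
Let $a\ge0$ be finitely supported on sparse points, and split it by level. Within a level, $G_r\le\kappa_2$ entrywise because $A^{J-1}>r$. The cross terms between adjacent levels total at most $2\kappa_2[a]$, by the Cauchy–Schwarz inequality. Sparse points whose levels differ by at least two are at distance at least $Ar$, because $R$ is 1-Lipschitz. Therefore
$$G_r[a]\le3\kappa_2[a]+e^{-A^2/2}|a|^2.\tag{5}$$

Start with $h_2=0$. While some sparse point $y$ has $h_2(y)<g(y)-\eta$, add $\eta\kappa_2(y,\cdot)$ to $h_2$. Each addition raises $\|h_2\|^2$ by $2\eta h_2(y)+\eta^2\le2\eta g(y)-\eta^2$. After additions at $y_1,\dots,y_N$, apply (5) to $a=\eta\sum_i\delta_{y_i}$:
$$\|h_2\|^2+N\eta^2\le2\langle a,g\rangle\le2\sqrt3B\|h_2\|+2Be^{-A^2/4}N\eta\le2\sqrt3B\|h_2\|+\tfrac12N\eta^2 .$$
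Thus $\|h_2\|\le2\sqrt3B$ and $N\le6B^2/\eta^2\le A^2$, so the process stops.

The final $h_2$ is nonnegative, vanishes at dense and middle points, and is at least $g-\eta$ at sparse points. Let $E$ be the union of the interiors of the balls $\mathcal B_{y_i}$. Then $Q(E)\le A^2m$, and outside $E$ we have $h_2\le N\eta e^{-A^2/2}\le\eta$.

The same argument applied to $-g$ gives a set $E'$ with $Q(E')\le A^2m$ such that
$$g\ge-2\eta\quad\text{at sparse points outside }E'.\tag{6}$$

*Step 3: small offsets.* Apply Lemma 3 to $\mathbb R^d$, the function $-J$, and $\mu=m$. Let $\kappa_3(z,z')$ indicate that $z$ and $z'$ lie in the same cell. If $\rho\ge4\eta$, set $U_3=\emptyset$.

If $\rho<4\eta$, then (6) puts all sparse points in $\mathcal C\cup E'$. Lemma 3 covers them by a union $U_3$ of at most $q/m+A^2+2$ cells, with $Q(U_3\setminus\mathcal C)\le(A^2+1)m$.

In either case, put $h_3=4\eta\mathbb 1_{U_3}$. Its norm is at most $4\eta\sqrt{q/m+A^2+2}\le C(B+\sqrt{q/m})$.

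*Step 4: dense points.* Choose centers $c_1,c_2,\dots$ as follows. Among the points $z$ for which $\mathcal B_z$ misses all balls already chosen, pick one whose radius is at most twice the infimum. The chosen balls are disjoint and have mass at least $m$, so the process stops.

Let $V_i$ consist of the points $z$ for which $\mathcal B_{c_i}$ is the first chosen ball meeting $\mathcal B_z$. These sets partition $\mathbb R^d$. A point $z\in V_i$ was eligible at step $i$, so
$$R(c_i)\le2R(z),\qquad\|z-c_i\|\le3R(z).\tag{7}$$
Partition each $V_i$ by Lemma 3, using $J$ and $\mu=\varepsilon m$. Let $\kappa_4$ indicate membership in the same resulting cell.

Let $S_i$ be the set of dense points of $V_i$. Call $i$ *active* if $f(z)>-3\eta$ for some $z\in S_i$. Dense points have $R<r/A$, so (7) places both $S_i$ and $\mathcal B_{c_i}$ within distance $6r/A$ of this $z$. Also,
$$|g(y)-g(z)|\le B\sqrt{2-2G_r(y,z)}\le B\|y-z\|/r .$$
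Since $6B/A=2\eta$, both $S_i$ and $\mathcal B_{c_i}$ lie in $\mathcal C$. Hence there are at most $q/m$ active indices, and their sets $S_i$ have total mass at most $q$.

Lemma 3 covers these sets by a union $U_4$ of at most $q/(\varepsilon m)+2q/m\le2q/(\varepsilon m)$ cells, with $Q(U_4\setminus\mathcal C)\le\varepsilon q$. Put $h_4=2\cdot\mathbb 1_{U_4}$. Its norm is at most $C\sqrt{q/(\varepsilon m)}$.

*Step 5: combination.* Normalize the feature maps of $\kappa_1,\dots,\kappa_4$ to unit length, and let $\Psi$ be half of their concatenation. Set
$$f^\circ=h_1+h_2+h_3+h_4-3\eta .$$
Normalizing $\kappa_1$ multiplies the norm of $h_1$ by at most $C\ln A$, and the other kernels have unit diagonal. This proves (iii).

For (i), recall that $h_2,h_3,h_4\ge0$. At middle points, (i) follows from (4). At sparse points, $f^\circ\ge g-4\eta+h_3\ge f$ by Step 3. At dense points, either $f\le-3\eta\le f^\circ$, or the point lies in $U_4$ and $f^\circ\ge2-3\eta\ge1$.

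For (ii), take a point outside $\mathcal C\cup E\cup U_3\cup U_4$. If it is a middle point, (4) gives $f^\circ\le f+2\eta<-4\eta$. Otherwise $f^\circ=h_2-3\eta\le-2\eta$. The mass in (ii) is therefore at most $A^2m+(A^2+1)m+\varepsilon q$. $\square$

**Proof of Theorem 2:** Rescale the backbone of $f$ so that all $r_k\ge1$, and identify $Q$ with its image under the backbone. Let $\eta$ and $A$ be as in Proposition 1. Put $q_k=Q(f_k\ge-\varepsilon)$ and $S=\sum_kq_k=\mathcal R(f+\varepsilon)$. Feasibility and Assumption 1 give $S>0$.

*Grouping the classes.* Let $M_j=b^{j+1}S/K$, and let $j(k)$ be the least $j\ge0$ with $q_k\le M_j$. At most $Kb^{-j}$ classes have $j(k)=j$, so $b^{j(k)}\le K$ for every $k$. Also $M_{j(k)}\le b\max(q_k,S/K)$, which gives $\sum_kM_{j(k)}\le2bS$.

For group $j$, apply Proposition 1 with $m_j=\varepsilon M_j/(12A^2)$. This yields a map $\Psi_j$ and, for each class in the group, a function $f_k^\circ\ge\min(f_k,1)$. Its head has norm at most
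$$\Lambda_0:=CB\big(\ln(2B)+\varepsilon^{-2}\big).$$
Summing (ii) over the classes gives
$$\sum_kQ(f_k^\circ>-2\eta,\ f_k<-\varepsilon)\le\varepsilon S+\tfrac12b\varepsilon S\le b\varepsilon S.\tag{8}$$

*Combining the groups.* Let $\tau=b^{-1/\bar p}$ and $\omega_j=(1-\tau)\tau^j$. The map $\Phi=\bigoplus_j\sqrt{\omega_j}\Psi_j$ takes values in the unit ball. It represents $f_k^\circ$ with a head satisfying $\|w_k\|\le\Lambda_0/\sqrt{\omega_{j(k)}}$. If $p\le\ln K$, then
$$\frac1K\sum_k\|w_k\|^p\le\frac{\Lambda_0^p}{(1-\tau)^{p/2}}\sum_{j\ge0}b^{-j/2}\le\frac{4\Lambda_0^p}{(1-\tau)^{p/2}} .$$
If $p>\ln K$, then $\tau^{j(k)}\ge1/e$, so every head has norm at most $\sqrt e\,\Lambda_0(1-\tau)^{-1/2}$. In both cases, the $p$-th power mean of the norms is at most
$$2\Lambda_0(1-\tau)^{-1/2}\le2\Lambda_0\sqrt{1+\bar p/\ln b},$$
where we used $(1-e^{-y})^{-1}\le1+1/y$ for $y>0$.

*Realizing the features.* Project $\Phi(x)$ onto the span of the heads, identified with a subspace of $\mathbb R^K$. The projection is a linear function of the values $\langle w_k,\Phi(x)\rangle$, so it is measurable. Append one coordinate to obtain a unit vector $\tilde z(x)\in\mathbb R^{K+1}$, and append a zero to each $w_k$.

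For a unit vector $z$, Gaussian integration by parts gives
$$\sqrt e\,\mathbb E\big[\langle w_k,\xi\rangle\sin(\xi^\top z)\big]=\langle w_k,z\rangle .$$
Give the $i$-th sine feature the weight $\sqrt{e/D}\,\langle w_k,\xi_i\rangle$, and give the cosine features weight zero. Almost surely, the norm of this head tends to $\sqrt e\|w_k\|$. Its output converges to $\langle w_k,z\rangle$ uniformly on the sphere, by the uniform strong law for continuous integrands on a compact set with an integrable envelope.

For all large $D$, every such head therefore has norm at most $2\|w_k\|$ and uniform error at most $\eta/2$. With offset $5\eta/2$, the resulting functions satisfy $f_k^\circ\le\tilde f_k\le f_k^\circ+\eta$. The first inequality proves statement (1). The second shows that $\tilde f_k\ge0$ implies $f_k^\circ>-2\eta$, so (8) proves statement (2). $\square$

**Proof of Theorem 3:** *Statement (1).* Let $T$ be as in Theorem 1. If $e^{\bar p/T}\ge4$, the lower bound follows from that theorem. Otherwise, use the task with a single input. Every feasible classifier then has size $K$, while $\mathcal R_{\ell_1}(1)=2K$. Hence $\Gamma_p\ge\frac12\ge e^{\bar p/T}/8$.

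For the upper bound, take $\varepsilon=\frac12$ in Theorem 2. Its norm bound is at most $C_1B\ln B\sqrt{1+\bar p/\ln b}$ for an absolute constant $C_1$. Set
$$\lambda=\frac{\Lambda}{\sqrt2\,C_1B\ln B}\ge1,\qquad b=2e^{\bar p/\lambda^2}.$$
Then $1+\bar p/\ln b\le2\lambda^2$, so $\tilde f\in\mathcal F_p^{\rm sh}(\Lambda)$. It is feasible, and
$$\mathcal R(\tilde f)\le b\,\mathcal R(f+\tfrac12)\le4e^{\bar p/\lambda^2}\mathcal R_{\ell_1}(f).$$

*Statement (2).* Let $M=\max(1,\lfloor B^2/10\rfloor)$ and $T=\lceil4\Lambda^2/M\rceil$. Since $M\ge B^2/20$ and $\Lambda\ge B$, we have $T+1\le82\Lambda^2/B^2$. Let $b$ be the largest power of two with $2b^{T+1}\le K$. Then $b\ge K^{1/(T+1)}/3$, and $b\ge\max(M,2)$ for large $K$.

Fix a set $I$ of $M$ elements of the field $\mathbb F_b$, and let $Q$ be uniform on $I\times\mathbb F_b^T$. A class is a triple $k=(u,\alpha_1,\alpha_0)$, where $u$ is a word of length $0,\dots,T-1$ and $\alpha_1,\alpha_0\in\mathbb F_b$. Its distribution is uniform on
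$$\{(i,x):x\text{ begins with }u\text{ followed by the letter }\alpha_1i+\alpha_0\}.$$
There are at most $2b^{T+1}$ classes, and each input lies in $bT$ supports. As in Section 5, reach exactly $K$ classes with disjoint copies and fewer than $2b^{T+1}$ duplicates of a class with $|u|=T-1$. The masses of all supports then sum to at most $bT+2b\le3bT$.

Place the inputs on the line as in Section 5, with $x_0$ encoding the copy and $i$. Each support is a union of $M$ prefix sets. Let $g_k$ be three times the sum of $M$ Gaussian bumps of bandwidth $r_{|u|+1}$, one centered in each of these sets. By (3), $g_k$ tends to three times the indicator of the support, and its norm tends to $3\sqrt M$. The norm equals 3 if $M=1$, and $3\sqrt M<B$ otherwise. For large $\theta$, the classifier $f_k=g_k-\frac32$ thus belongs to $\mathcal F^{\rm cs}(B)$. It takes values in $[1,2]$ on the support of $P_k$ and is at most $-1$ elsewhere. It is feasible, with $\mathcal R_{\ell_1}(f)\le9bT$.

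Now let $\tilde f\in\mathcal F_\infty^{\rm sh}(\Lambda)$ be feasible, and condition on one copy. Let $Q_u$ be the conditional distribution given the prefix $u$, and let $\mu_{i,u}$ be the mean of $\Phi$ given both $i$ and $u$. For $k=(u,\alpha_1,\alpha_0)$, write $a_i=\alpha_1i+\alpha_0$. Then
$$\Delta_k:=\mathbb E_{P_k}\Phi-\mathbb E_{Q_u}\Phi=\frac1M\sum_{i\in I}(\mu_{i,ua_i}-\mu_{i,u}).$$
Draw $k$ by choosing $|u|$ uniformly, and then $u,\alpha_1,\alpha_0$ uniformly. Given $u$, the letters $a_i$ are uniform and pairwise independent, so the summands are centered and orthogonal in expectation.

For each $i$, the means $\mu_{i,x_1\cdots x_j}$, $0\le j\le T$, form a martingale in the unit ball. Their expected squared increments therefore sum to at most one. Hence $\mathbb E_k\|\Delta_k\|^2\le1/(MT)\le1/(4\Lambda^2)$.

Feasibility gives $\mathbb E_{P_k}\tilde f_k\ge1-\gamma\ge\frac34$. Since $\rho_k\ge0$, we also have $\tilde f_k\le\Lambda\mathbb 1\{\tilde f_k\ge0\}$. It follows that
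$$\Lambda\,\mathbb E_kQ_u(\tilde f_k\ge0)\ge\mathbb E_k\mathbb E_{Q_u}\tilde f_k\ge\tfrac34-\Lambda\,\mathbb E_k\|\Delta_k\|\ge\tfrac14 .$$
The expected set size within this copy is consequently at least
$$\sum_{k=(u,\alpha_1,\alpha_0)}b^{-|u|}Q_u(\tilde f_k\ge0)=Tb^2\,\mathbb E_kQ_u(\tilde f_k\ge0)\ge\frac{Tb^2}{4\Lambda}.$$
This holds in every copy, so
$$\Gamma_\infty(K,B,\Lambda)\ge\frac b{36\Lambda}\ge\frac{K^{B^2/(82\Lambda^2)}}{108\Lambda}.\qquad\square$$
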